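# Distributed Information Gathering under Arbitrary Clock Mismatch: Tight Guarantees without 2nd-Order Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed information gathering by agents that measure at different instants and coordinate only with their one-hop neighbors. Guarantees that charge the agents for their overlap with non-neighbors require a 2nd-order submodular reward. Gaussian mutual information has this property when all sensors read the same quantity at the same instant, but clock mismatch can destroy it. In this paper, we determine exactly which guarantee remains. For independent targets with $n$-dimensional states, no-regret coordination has approximation ratio $2/(n+3)$ if no process noise enters during a round, and $1/(n+1)$ for general Gauss–Markov motion. The overlap term keeps its usual form, and there is no additive penalty for clock mismatch. Both ratios hold for all networks, team sizes, and linear-Gaussian sensors, and both are tight for every $n$. The proof rests on new determinantal inequalities, obtained by replacing each measurement with its symmetric square. We also find the exact mismatch at which a constant-velocity target loses 2nd-order submodularity, and extend the guarantee to agents with different beliefs.

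## I. Introduction

Sensor teams that track targets or map an environment must decide what each member observes [2]. When agent $i\in\mathcal N$ executes its round-$t$ action $a_{i,t}$ at the physical time $\tau_i(t)$, the task takes the form

$$
\max_{a_{i,t}\in\mathcal V_i,\ \forall i\in\mathcal N}\ F_t\big(\{(a_{i,t},\tau_i(t))\}_{i\in\mathcal N}\big),\qquad t=1,2,\dots, \tag{1}
$$

where $F_t$ is the mutual information between the targets and the measurements. This reward is submodular, so greedy selection with full communication attains half of the optimum [3].

Full communication is slow in large teams. Recent algorithms therefore let each agent maximize its marginal gain given its neighbors only, either offline [5] or by bandit learning [1], [6], [7]. They keep the ratio $1/2$ up to a term called $\mathsf{coin}$, which measures each agent's overlap with its non-neighbors. The analysis uses *2nd-order submodularity* [8], a property applied earlier to distributed planning in [4].

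But information rewards have this property only in special cases. Sharma, Xu, and Tzoumas prove it when all measurements of a target have proportional information matrices [1, Lemma 5]. They note that this hypothesis fails across mixed timestamps, and that it excludes direction-dependent sensors. Their asynchronous guarantee therefore passes through a synchronized schedule. This costs up to $5|\mathcal N|\,\widetilde{\mathrm{osc}}(\rho)$ in every round, where $\widetilde{\mathrm{osc}}(\rho)$ is the largest change of a marginal gain under a clock mismatch $\rho$ [1, Theorem 4]. With accurate sensors, the loss can exceed the entire reward.

Other analyses avoid 2nd-order submodularity at different costs. Corah and Michael [9] bound redundancy in target tracking through the agents' capacities to observe each target. This charges two agents for sharing a target even if their measurements are independent. Bounds for general submodular functions deteriorate with the independence number of the network [10], or vanish as the curvature approaches one. We are thus led to the following question: *How much of the $\mathsf{coin}$ guarantee survives when the information reward is evaluated at the agents' actual timestamps?*

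**Contributions.** We show that the answer is governed by the dimension $n$ of a single target's state.

*a) Approximation Performance:* The guarantee holds with ratio $2/(n+3)$ when the motion is noise-free during a round, as in [1]. It holds with ratio $1/(n+1)$ when process noise may enter at any time (Theorems 1 and 2). For a position–velocity state, the ratios are $2/5$ and $1/3$. Neither bound has a clock-mismatch term.

*b) Tightness:* Both ratios are exact for every $n$ and every no-regret algorithm. They cannot be improved by giving $\mathsf{coin}$ a larger coefficient, or by restricting the mismatch to any fixed $\rho>0$ (Theorem 3). For constant-velocity targets and bounded sensor precision, we give the exact mismatch up to which 2nd-order submodularity persists (Theorem 4).

*c) Local Beliefs:* The ratio $1/(n+1)$ also holds for the total information gathered over the horizon, when each agent conditions only on the measurements that have reached it (Theorem 5).

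## II. Distributed Information Gathering under Mixed Timestamps

We adopt the asynchronous framework of [1], with the following notation:

- $[T]\triangleq\{1,\dots,T\}$, and $F(e\mid S)\triangleq F(S\cup\{e\})-F(S)$;
- $e=(a,\tau)$ is an *action-instant*, and a finite set of action-instants is a *schedule*;
- $A[x]\triangleq\langle x,Ax\rangle$ for a symmetric operator $A$.

**Communication network.** Agent $i$ hears the agents in $\mathcal N_i\subseteq\mathcal N\setminus\{i\}$. Its non-neighbors are $\mathcal N_i^c\triangleq\mathcal N\setminus(\mathcal N_i\cup\{i\})$. As in [1], links may be directed, and the finite action sets $\mathcal V_i$ are disjoint.

**Targets.** The targets $m\in\mathcal M$ are independent Gaussian processes $y_m(\tau)$, each of dimension at most $n$. We consider two motion models:

- *Noise-free motion:* $y_m(\tau)=\Phi_m(\tau)\,y_m(\tau_{\rm ref})$ throughout the round, for deterministic matrices $\Phi_m(\tau)$ and a reference instant $\tau_{\rm ref}$.
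- *Markov motion:* each $y_m$ is an arbitrary Gauss–Markov process.

**Sensors.** For each target $m$, the action-instant $e=(a,\tau)$ returns $z_{e,m}=C_{e,m}y_m(\tau)+\nu_{e,m}$. The matrices $C_{e,m}$ are arbitrary. The noises $\nu_{e,m}$ are standard Gaussian vectors, independent of each other and of the targets. Sensor precision is absorbed into $C_{e,m}$.

**Definition 1** (Information Reward). *The reward of a schedule $\mathcal D$ is the mutual information $F(\mathcal D)\triangleq I(y;z_{\mathcal D})$.*

Up to normalization, the reward in [1, Section VI-B] is the noise-free case with $n=4$, where each $C_{e,m}$ is a multiple of the position selector. If the prior and the dynamics decouple across the two spatial axes, each axis counts as a separate target, and $n=2$.

**Definition 2** (2nd-Order Submodularity [8]). *$F$ is 2nd-order submodular on $\mathcal D$ if, for all pairwise disjoint subsets $\{e\},A,B,C$ of $\mathcal D$,*

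$$
F(e\mid C)-F(e\mid A\cup C)\ \ge\ F(e\mid B\cup C)-F(e\mid A\cup B\cup C). \tag{2}
$$

In round $t$, the agents execute $\mathcal D_t=\{e_{i,t}\}_{i\in\mathcal N}$, where $e_{i,t}=(a_{i,t},\tau_i(t))$. The round's reward $F_t$ is an information reward, whose prior may depend on the past. Agent $i$'s local reward and regret are

$$
r_{i,t}(a)\triangleq F_t\big((a,\tau_i(t))\mid\{e_{j,t}\}_{j\in\mathcal N_i}\big),\qquad
\mathrm{Reg}_i\triangleq\max_{a\in\mathcal V_i}\sum_{t=1}^T\big[r_{i,t}(a)-r_{i,t}(a_{i,t})\big]. \tag{3}
$$

This is the regret that the algorithm DOG-IU of [1] is designed to minimize.

**Definition 3** (Centralization of Information [5]). *Agent $i$'s overlap with its non-neighbors in round $t$ is*

$$
\mathsf{coin}_{i,t}\triangleq F_t(e_{i,t})-F_t\big(e_{i,t}\mid\{e_{j,t}\}_{j\in\mathcal N_i^c}\big).
$$

Measurements are independent given the targets, so $F(e)-F(e\mid R)=I(z_e;z_R)$ for $e\notin R$. Hence $\mathsf{coin}_{i,t}$ is the mutual information between agent $i$'s measurement and those of its non-neighbors.

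**Problem 1** (Approximation Ratio under Mixed Timestamps). *Let $\mathcal D_t^\star=\{(a_i^\star,\tau_i(t))\}_{i\in\mathcal N}$, where the fixed actions $a_i^\star$ maximize $\sum_tF_t(\mathcal D_t^\star)$. For each motion model, find the largest $\alpha=\alpha(n)$ such that, on every instance,*

$$
\sum_tF_t(\mathcal D_t)\ \ge\ \alpha\Big[\sum_tF_t(\mathcal D_t^\star)-\sum_{i,t}\mathsf{coin}_{i,t}-\sum_i\mathrm{Reg}_i\Big].
$$

For 2nd-order submodular rewards, the proof of [1, Theorem 2] gives $\alpha=1/2$.

## III. The Lifted Reward

The existing analysis uses 2nd-order submodularity only through the inequality

$$
F(e\mid S)+F(e\mid R)-F(e)\ \le\ F(e\mid S\cup R). \tag{4}
$$

To see why it fails, let three accurate sensors read the position of a constant-velocity target at three distinct instants. One reading leaves the velocity uncertain, whereas two readings nearly determine the third. As the precision grows, the left side of (4) diverges and the right side stays bounded.

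We repair (4) by placing a different function on its right side. Since $F$ is additive over targets, we consider one target and one schedule $\mathcal D$ throughout this section.

**Measurement vectors.** The centered coordinates of the state at the instants in $\mathcal D$ span a finite-dimensional space, with covariance as inner product. We identify it with $\mathbb R^D$ through an orthonormal basis. Each centered entry of $C_ey(\tau)$ is then a vector in $\mathbb R^D$.

Multiplying $z_e$ by an orthogonal matrix changes neither the noise distribution nor $F$. We use this freedom to make the vectors of each action-instant mutually orthogonal, and we discard zero vectors. Writing $v\in S$ for the vectors of the action-instants in $S$, counted with multiplicity, we have

$$
F(S)=\tfrac12\log\det(I+M_S),\qquad M_S\triangleq\sum_{v\in S}vv^\top .
$$

**Definition 4** (Lifted Reward). *Let $\mathbb S$ be the space of symmetric $D\times D$ matrices with the Frobenius inner product. The lift of a vector $v$ is $\hat v\triangleq vv^\top/\|v\|\in\mathbb S$. The lifted reward is*

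$$
\widehat F(S)\triangleq\tfrac12\log\det(I+W_S),
$$

*where $W_S$ is the operator on $\mathbb S$ with $W_S[B]=\sum_{v\in S}\langle\hat v,B\rangle^2$.*

Lifting preserves each measurement's signal-to-noise ratio and squares the correlations between the signals. The function $\widehat F$ does not depend on the choice of basis. It appears only in the analysis.

**Lemma 1** (Lifted 2nd-Order Submodularity). *For all $e\in\mathcal D$ and $S,R\subseteq\mathcal D\setminus\{e\}$,*

$$
F(e\mid S)+F(e\mid R)-F(e)\ \le\ \widehat F(e\mid S\cup R).
$$

The marginals of $\widehat F$ can be far larger than those of $F$. The next two lemmas show that its total cannot.

**Lemma 2** (Noise-Free Motion). *Under noise-free motion,*

$$
\widehat F(\mathcal D)\ \le\ \tfrac{n+1}{4}\log\det\big(I+\tfrac{2}{n+1}M_{\mathcal D}\big)\ \le\ \tfrac{n+1}{2}F(\mathcal D).
$$

**Lemma 3** (Markov Motion). *Under Markov motion,*

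$$
\widehat F(\mathcal D)\ \le\ \tfrac n2\log\det\big(I+\tfrac2nM_{\mathcal D}\big).
$$

*In particular, $\widehat F(\mathcal D)\le nF(\mathcal D)$ for $n\ge2$.*

In Lemma 3, the dimension $D$ grows with the number of instants, but the constant does not.

**Remark 1** (The noiseless counterpart). Suppose that, for each vector in a family in $\mathbb R^n$, the other vectors lie on two hyperplanes through the origin that miss it. Multiplying the two linear forms shows that the family has at most $n(n+1)/2$ members. This is a classical polynomial argument; see [11, Theorem 9] for a general version and [12] for extremal configurations. We borrow the idea of multiplying two linear forms. Lemmas 1–3 turn it into sharp information inequalities that hold at every noise level and along Markov trajectories.

## IV. Guarantees

We first bound how much the local rewards can overcount the team's reward. We then derive the approximation guarantee, prove it tight, and identify when the ratio $1/2$ persists. Throughout,

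$$
c\triangleq\begin{cases}(n+1)/2&\text{under noise-free motion},\\ n&\text{under Markov motion}.\end{cases}
$$

**Theorem 1** (Overcounting of Information). *Let $\mathcal D=\{e_1,\dots,e_N\}$. For each $k$, let $S_k,R_k\subseteq\mathcal D\setminus\{e_k\}$ satisfy $S_k\cup R_k\supseteq\{e_1,\dots,e_{k-1}\}$. Then*

$$
\sum_{k=1}^NF(e_k\mid S_k)\ \le\ c\,F(\mathcal D)+\sum_{k=1}^NI(z_{e_k};z_{R_k}). \tag{5}
$$

For the next result, let $\kappa\in[0,1]$ bound the curvature [13]. That is, $F_t(e\mid S)\ge(1-\kappa)F_t(e)$ whenever $e\notin S$ and $S\cup\{e\}$ consists of action-instants available in round $t$. The value $\kappa=1$ is always valid.

**Theorem 2** (Approximation Performance). *For every network, all execution times, and every sequence of actions,*

$$
\sum_{t=1}^TF_t(\mathcal D_t)\ \ge\ \frac1{1+\kappa c}\Big[\sum_{t=1}^TF_t(\mathcal D_t^\star)-\kappa\sum_{i,t}\mathsf{coin}_{i,t}-\sum_i\mathrm{Reg}_i\Big]. \tag{6}
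$$

*In particular, the inequality in Problem 1 holds with*

- *$\alpha=2/(n+3)$ under noise-free motion;*
- *$\alpha=1/(n+1)$ under Markov motion.*

The bound holds for every realization, so it can be combined with any regret guarantee for (3). Communication delays affect only the regret term. For the reward of [1, Section VI-B], the ratio is at least $2/7$ for every prior, and at least $2/5$ when the axes decouple.

**Remark 2** (Benchmark). Both the optimum and $\mathsf{coin}$ in (6) are evaluated at the realized instants, whereas [1, Theorem 4] evaluates them at a common instant. To compare with that synchronized optimum, one applies [1, Lemma 1] to the benchmark alone.

**Theorem 3** (Tightness). *Fix $n\ge1$, a motion model, $\rho>0$, $K\ge0$, and $\varepsilon>0$. There is an instance, identical in every round and with clock mismatch at most $\rho$, on which every sequence of actions with $\max_i\mathrm{Reg}_i\le o(T)$ satisfies*

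$$
\limsup_{T\to\infty}\ \frac{\sum_tF_t(\mathcal D_t)+K\sum_{i,t}\mathsf{coin}_{i,t}}{\sum_tF_t(\mathcal D_t^\star)}\ \le\ \frac1{1+c}+\varepsilon .
$$

*In this instance, every action reads the first state coordinate of one target. For $n=2$, position readings of position–velocity targets suffice.*

Theorems 2 and 3 solve Problem 1, and show that the constant $c$ in (5) is optimal. At any common instant, the rewards in Theorem 3 are 2nd-order submodular by [1, Lemma 5]. Thus, the drop from $1/2$ to $1/(1+c)$ is caused by clock mismatch alone.

**Remark 3** (Undirected networks). Theorem 3 uses directed links. For undirected networks we determine the order of the ratio, but not its constant. For even $n$, Appendix IV gives an undirected noise-free instance with ratio below $4/n$, in which $\mathsf{coin}$ is zero for all actions.

The instances above need high sensor precision. When the precision is bounded, 2nd-order submodularity tolerates some mismatch.

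**Theorem 4** (Mismatch Threshold). *Consider a scalar position $q(\tau)=q_0+\tau\dot q$, where $(q_0,\dot q)$ is Gaussian with covariance $\Sigma\succ0$. Consider all schedules of position measurements at instants in $[0,\rho]$ whose precisions (inverse noise variances) sum to at most $\Lambda>0$. The reward is 2nd-order submodular on all of them if and only if*

$$
\Lambda\rho^2\det\Sigma\ \le\ 4\,\mathrm{Cov}\big(q(0),q(\rho)\big). \tag{7}
$$

*If all targets and schedules are of this kind and satisfy (7), then (5) and (6) hold with $c=1$.*

If $q_0$ and $\dot q$ are uncorrelated, (7) reads $\rho\le2/(\sigma\sqrt\Lambda)$, where $\sigma^2$ is the variance of the velocity. For $N$ identical sensors observing one target, the tolerance therefore scales as $N^{-1/2}$.

## V. Formulation with Local Beliefs

So far, all agents share the round's prior. In practice, and in the simulation of [1, Section VI-B], each agent builds its own belief from the measurements that reach it. Moreover, the benchmark actions would have produced different priors had they been played from the start. Theorem 1 handles both issues, because its constant does not depend on the number of instants.

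Let the targets follow Markov motion over the whole horizon, and let $F$ be the information about their trajectories. Let each $\tau_i(t)$ be strictly increasing in $t$, and order $\mathcal D\triangleq\{e_{i,t}\}_{i\in\mathcal N,\,t\in[T]}$ by execution time, breaking ties arbitrarily. We use the notation:

- $\mathcal H_{i,t}\subseteq\mathcal D\setminus\{e_{i,t}\}$ is the set of measurements on which agent $i$ conditions when it scores its $t$-th action;
- $\mathcal U_{i,t}$ is the set of measurements that precede $e_{i,t}$ and are not in $\mathcal H_{i,t}$;
- $\mathrm{Reg}_i$ is defined as in (3), with $r_{i,t}(a)=F\big((a,\tau_i(t))\mid\mathcal H_{i,t}\big)$.

**Theorem 5** (Approximation Performance over the Horizon). *For any fixed actions $a_i^\star$, let $\mathcal D^\star=\{(a_i^\star,\tau_i(t))\}_{i,t}$. Then*

$$
F(\mathcal D)\ \ge\ \frac1{n+1}\Big[F(\mathcal D^\star)-\sum_{i,t}I(z_{e_{i,t}};z_{\mathcal U_{i,t}})-\sum_i\mathrm{Reg}_i\Big],
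$$

*where all information terms are evaluated with the realized schedule held fixed.*

No bound on the clock mismatch is needed. Delayed messages, lost messages, and absent links all enter through the overlap of a measurement with the earlier ones that its agent has missed.

## VI. Conclusion

This paper shows that one-hop coordination on Gaussian information rewards does not need 2nd-order submodularity. The exact approximation ratio is $2/(n+3)$ under noise-free motion and $1/(n+1)$ under Markov motion, at any clock mismatch and with no change to the algorithms. The exact ratio on undirected networks remains open, as does the optimal dependence on the curvature when $\kappa<1$.

## Appendix I: Proofs of Section III

We regard $F$ and $\widehat F$ as functions of sets of individual vectors. By the matrix determinant lemma,

$$
F(v\mid S)=\tfrac12\log\big(1+(I+M_S)^{-1}[v]\big),\qquad
\widehat F(v\mid S)=\tfrac12\log\big(1+(I+W_S)^{-1}[\hat v]\big). \tag{8}
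$$

Both marginals are non-negative and non-increasing in $S$, so both functions are non-decreasing and submodular. For $u,w\in\mathbb R^D$, write $u\odot w\triangleq(uw^\top+wu^\top)/2$. Then

$$
\langle\hat v,u\odot w\rangle=\frac{(u^\top v)(w^\top v)}{\|v\|},\qquad
\|u\odot w\|^2=\frac{\|u\|^2\|w\|^2+(u^\top w)^2}{2}. \tag{9}
$$

The coordinate vectors of $\mathbb R^D$ are $b_1,\dots,b_D$, and $v_k\triangleq b_k^\top v$. The matrices $b_k\odot b_k$ and $\sqrt2\,b_k\odot b_l$, $l<k$, form an orthonormal basis of $\mathbb S$. We abbreviate $M=M_{\mathcal D}$ and $W=W_{\mathcal D}$.

### Proof of Lemma 1

First let $e$ consist of one vector $v$. Set

$$
u=(I+M_S)^{-1}v,\quad w=(I+M_R)^{-1}v,\quad \beta=u^\top v,\quad\gamma=w^\top v,\quad s=\|v\|^2 .
$$

Then $0<\beta,\gamma\le s$, and

$$
\beta=\|u\|^2+M_S[u],\qquad\gamma=\|w\|^2+M_R[w].
$$

Let $B=u\odot w$. For any vector $x\neq0$, (9) and the Cauchy–Schwarz inequality give

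$$
\langle\hat x,B\rangle^2\le\min\big\{\|w\|^2(u^\top x)^2,\ \|u\|^2(w^\top x)^2\big\}.
$$

Using the first bound for $x\in S$ and the second for $x\in R$,

$$
(I+W_{S\cup R})[B]\le\|u\|^2\|w\|^2+\|w\|^2M_S[u]+\|u\|^2M_R[w]\le\beta\gamma .
$$

Also, $\langle\hat v,B\rangle=\beta\gamma/\sqrt s$. Applying the Cauchy–Schwarz inequality again,

$$
(I+W_{S\cup R})^{-1}[\hat v]\ \ge\ \frac{\langle\hat v,B\rangle^2}{(I+W_{S\cup R})[B]}\ \ge\ \frac{\beta\gamma}{s}.
$$

The claim now follows from (8), because

$$
(1+s)\Big(1+\frac{\beta\gamma}s\Big)-(1+\beta)(1+\gamma)=\frac{(s-\beta)(s-\gamma)}{s}\ge0 .
$$

In general, let $e$ have the orthogonal vectors $v^1,\dots,v^d$, and let $Z_l=\{v^1,\dots,v^{l-1}\}$. The one-vector case gives

$$
F(v^l\mid S\cup Z_l)+F(v^l\mid R\cup Z_l)-F(v^l)\le\widehat F(v^l\mid S\cup R\cup Z_l).
$$

Sum over $l$. The three conditional terms telescope, and $\sum_lF(v^l)=F(e)$ by orthogonality. ∎

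### Proof of Lemma 2

Here $D\le n$, and we may take $D=n$ by adding zero coordinates. Choose the basis so that $M=\mathrm{diag}(\mu_1,\dots,\mu_n)$, and let

$$
\omega_{kl}\triangleq W[b_k\odot b_l]=\sum_{v\in\mathcal D}\frac{v_k^2v_l^2}{\|v\|^2}.
$$

Then $\omega_{kl}=\omega_{lk}$ and $\sum_l\omega_{kl}=\mu_k$. The diagonal entries of $W$ are $\omega_{kk}$ and $2\omega_{kl}$, $l<k$. Therefore,

$$
\log\det(I+W)\le\sum_{k}\Big[\log(1+\omega_{kk})+\frac12\sum_{l\ne k}\log(1+2\omega_{kl})\Big]
\le\frac{n+1}2\sum_k\log\Big(1+\frac{2\mu_k}{n+1}\Big).
$$

The first step is Hadamard's inequality. The second is Jensen's inequality, since the weights in each bracket sum to $(n+1)/2$. Finally, $2/(n+1)\le1$. ∎

### Proof of Lemma 3

*Step 1: A causal basis.* Let $\theta_1<\theta_2<\cdots$ be the instants in $\mathcal D$. Let $U_r$ be the span of the centered coordinates of $y(\theta_r)$, and let $H_r=U_1+\dots+U_r$, with $H_0=\{0\}$. Choose $b_1,\dots,b_D$ by extending an orthonormal basis successively through $H_1\subseteq H_2\subseteq\cdots$. Let $P_k$ be the projection onto the first $k$ coordinates, and define

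$$
\mathcal L_k\triangleq\mathrm{span}\{P_kv:\ v\in\mathcal D,\ v_k\ne0\}.
$$

We claim that $\dim\mathcal L_k\le n$. Let $r$ be the first index with $b_k\in H_r$. Since $b_k\perp H_{r-1}$, a vector with $v_k\ne0$ is measured at $\theta_r$ or later. Its projection onto $H_r$ is its conditional expectation given $y(\theta_1),\dots,y(\theta_r)$, which lies in $U_r$ by the Markov property. As $b_1,\dots,b_k\in H_r$, we obtain $P_kv\in P_kU_r$. This proves the claim.

*Step 2: Factoring the determinants.* The space $\mathbb S$ is the orthogonal sum of the subspaces $\mathbb S_k\triangleq\{b_k\odot u:u=P_ku\}$. Define a positive semidefinite operator $E_k$ on $\mathbb S_k$ by

$$
E_k[B]\triangleq\min_{X\in\mathbb S_{k+1}\oplus\dots\oplus\mathbb S_D}\big\{\|X\|^2+W[B+X]\big\}.
$$

The operators $I+E_k$ are the successive Schur complements of $I+W$ when the blocks are eliminated from last to first. The same elimination applies to $I+\frac2nM$. Hence,

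$$
\det(I+W)=\prod_k\det(I+E_k),\qquad\det\big(I+\tfrac2nM\big)=\prod_k\pi_k, \tag{10}
$$

where

$$
\pi_k\triangleq\min_{x:\,P_kx=0}\Big\{1+\|x\|^2+\tfrac2nM[b_k+x]\Big\}.
$$

It remains to show that $\det(I+E_k)\le\pi_k^n$. We bound the rank and the trace of $E_k$.

*Step 3: Rank.* Taking $X=0$ gives

$$
E_k[b_k\odot u]\le\sum_{v\in\mathcal D}\frac{v_k^2\,(u^\top P_kv)^2}{\|v\|^2}.
$$

The right side vanishes when $u\perp\mathcal L_k$. Thus $\operatorname{rank}E_k\le n$.

*Step 4: Trace.* Let $x$ attain $\pi_k$. For $p>k$, let $Q_p$ be the orthogonal projection onto $P_{p-1}\mathcal L_p$, which has rank at most $n$. For $l\le k$, set

$$
X_l\triangleq\sum_{p>k}x_p\,\big(b_p\odot Q_pb_l\big).
$$

The $p$-th term lies in $\mathbb S_p$, and $b_p\perp Q_pb_l$. By (9),

$$
\sum_{l\le k}\|X_l\|^2=\frac12\sum_{p>k}x_p^2\sum_{l\le k}\|Q_pb_l\|^2\le\frac n2\|x\|^2. \tag{11}
$$

If $v\in\mathcal D$ has $v_p\ne0$, then $P_{p-1}v\in P_{p-1}\mathcal L_p$, so $Q_pv=P_{p-1}v$. Consequently, $v_p\,v^\top Q_pb_l=v_pv_l$ for all $v\in\mathcal D$ and $l\le k<p$. It follows that

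$$
\langle\hat v,\ b_k\odot b_l+X_l\rangle=\frac{v_l}{\|v\|}\,v^\top(b_k+x).
$$

Squaring, and summing over $l\le k$ and $v\in\mathcal D$,

$$
\sum_{l\le k}W[b_k\odot b_l+X_l]\le M[b_k+x]. \tag{12}
$$

Using $X_l$ in the definition of $E_k[b_k\odot b_l]$, we obtain from (11) and (12) that

$$
\operatorname{tr}E_k\le2\sum_{l\le k}E_k[b_k\odot b_l]\le n\|x\|^2+2M[b_k+x]=n(\pi_k-1).
$$

Since $E_k$ has at most $n$ nonzero eigenvalues, the arithmetic–geometric mean inequality gives

$$
\det(I+E_k)\le\big(1+\operatorname{tr}E_k/n\big)^n\le\pi_k^n .
$$

Substituting into (10) completes the proof. ∎

## Appendix II: Proof of Theorem 1

The case of scalar Markov targets needs a sign test, which we also use for Theorem 4. Sign conditions of this kind are familiar from the theory of squared Gaussian vectors [15]; see [16] for related work on Gaussian measurements.

**Lemma 4** (Sign Test). *Suppose the action-instants of $\mathcal D$ have one vector each, $v^1,\dots,v^N$. For $x\in[0,1]^N$, let*

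$$
A(x)=I+\sum_jx_jv^j(v^j)^\top,\qquad K_{ij}(x)=(v^i)^\top A(x)^{-1}v^j .
$$

*If $K_{ij}K_{jk}K_{ki}\ge0$ for all $x$ and all distinct $i,j,k$, then $F$ satisfies (2) and (4) on $\mathcal D$.*

*Proof.* Let $\phi=\frac12\log\det A$. Since $\partial_i\phi=K_{ii}/2$ and $\partial_kK_{ij}=-K_{ik}K_{kj}$,

$$
\partial_i\partial_j\partial_k\phi=K_{ij}K_{jk}K_{ki}. \tag{13}
$$

The left side of (2) minus its right side is the third difference of $\phi$ at $\mathbf 1_C$ in the directions $\mathbf 1_{\{e\}},\mathbf 1_A,\mathbf 1_B$. This is an integral of a sum of terms (13), so it is non-negative. For (4), take $C=\emptyset$, $A=S$, and $B=R\setminus S$ in (2), and use $F(e\mid R)\le F(e\mid R\setminus S)$. ∎

We now prove the theorem. Both sides of (5) are additive over targets, so we consider one target. Except under Markov motion with $n=1$,

$$
\sum_k\big[F(e_k\mid S_k)-I(z_{e_k};z_{R_k})\big]\le\sum_k\widehat F(e_k\mid S_k\cup R_k) \tag{14}
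$$

$$
\le\sum_k\widehat F\big(e_k\mid\{e_1,\dots,e_{k-1}\}\big) \tag{15}
$$

$$
=\widehat F(\mathcal D)\le cF(\mathcal D), \tag{16}
$$

where (14) holds by Lemma 1, (15) by the submodularity of $\widehat F$, and (16) by telescoping and Lemma 2 or Lemma 3.

Under Markov motion with $n=1$, each action-instant has at most one vector, and those with none can be ignored. The matrix $K(x)$ is the posterior covariance of the measured signals when measurement $j$ has its precision multiplied by $x_j$. Each measurement involves a single instant, so the posterior process is still Markov. For $\tau_i\le\tau_j\le\tau_k$, this gives $K_{ik}=K_{ij}K_{jk}/K_{jj}$, and hence

$$
K_{ij}K_{jk}K_{ki}=K_{ij}^2K_{jk}^2/K_{jj}\ge0 .
$$

By Lemma 4, (4) holds. Therefore (14)–(16) hold with $F$ in place of $\widehat F$ and with $c=1$. ∎

## Appendix III: Proofs of Theorems 2 and 5

We begin with the standard exchange argument [13], [14], as used in [1]. Consider finitely many decisions $k$, with disjoint sets of available action-instants. Let $\mathcal D=\{e_k\}$ and $\mathcal D^\star=\{e_k^\star\}$ be two selections, let $S_k\subseteq\mathcal D\setminus\{e_k\}$, and let $\mathcal I=\{k:e_k\ne e_k^\star\}$. Submodularity and the curvature bound give

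$$
F(\mathcal D^\star)+(1-\kappa)\sum_{k\in\mathcal I}F(e_k\mid S_k)\ \le\ F(\mathcal D\cup\mathcal D^\star)\ \le\ F(\mathcal D)+\sum_{k\in\mathcal I}F(e_k^\star\mid S_k).
$$

Rearranging, and adding the non-negative terms with $k\notin\mathcal I$,

$$
F(\mathcal D^\star)\le F(\mathcal D)+\kappa\sum_kF(e_k\mid S_k)+\sum_k\big[F(e_k^\star\mid S_k)-F(e_k\mid S_k)\big].
$$

For any sets $R_k$ as in Theorem 1, it follows that

$$
F(\mathcal D^\star)\le(1+\kappa c)F(\mathcal D)+\kappa\sum_kI(z_{e_k};z_{R_k})+\sum_k\big[F(e_k^\star\mid S_k)-F(e_k\mid S_k)\big]. \tag{17}
$$

For Theorem 2, apply (17) in each round. Take $S_i$ and $R_i$ to be the action-instants of agent $i$'s neighbors and non-neighbors, respectively. After summing over $t$, the last term is at most $\sum_i\mathrm{Reg}_i$.

For Theorem 5, apply (17) once to all decisions $k=(i,t)$, with $S_k=\mathcal H_{i,t}$, $R_k=\mathcal U_{i,t}$, $\kappa=1$, and $c=n$. The last term is again at most $\sum_i\mathrm{Reg}_i$. ∎

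## Appendix IV: Proof of Theorem 3

*Step 1: An instance from a graph.* Take a connected simple graph on $\{0,\dots,L\}$ with edge set $\mathcal P$. Let $\xi_0=0$, and let $(\xi_1,\dots,\xi_L)$ be a nondegenerate Gaussian vector. Suppose that, for each edge $\{a,b\}$, a nonzero multiple of $\xi_b-\xi_a$ is the first state coordinate of a *main target* at some instant. Step 3 constructs such targets.

An edge's difference lies in the span of other edges' differences exactly when those edges connect its endpoints. All the differences together have rank $L$.

Fix $\delta\in(0,1)$ and a large precision $s$. Each agent has a *shared* action, which reads the main target at the instant of one edge with precision $s$. It also has a *private* action, which reads a static unit-variance target that no other agent observes. There are two kinds of agents:

- For each edge $\{a,b\}$ with $a<b$, an *edge agent* has private precision $s^{1-\delta}$. It hears exactly the edge agents whose edges avoid $b$.
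- For each of the $L$ edges of a spanning tree, an *auxiliary agent* has private precision $s^{\delta}$. It hears all other agents.

We measure rewards in units of $\frac12\log s$. As $s\to\infty$, a set of shared measurements is worth its rank plus $o(1)$. The two kinds of private actions are worth $1-\delta+o(1)$ and $\delta+o(1)$.

*Step 2: No-regret play.* The edges heard by an edge agent avoid $b$. Its shared action thus has local reward $1+o(1)$, whatever the others do. For large $s$, this exceeds the private reward by at least $\delta/2$. Sublinear regret forces all edge agents to take their shared actions in all but $o(T)$ rounds.

In those rounds, an auxiliary agent's shared action has local reward $o(1)$, so its private action is better by at least $\delta/2$. The other rounds change its regret by $o(T)$. Hence, in all but $o(T)$ rounds, the edge agents take shared actions and the auxiliary agents take private ones. The team then earns $(1+\delta)L+o(1)$.

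At this profile, an edge agent's non-neighbors either read private targets or hold other edges through $b$. These edges avoid $a$, so the agent's $\mathsf{coin}$ is $o(1)$. Auxiliary agents have no non-neighbors, and their $\mathsf{coin}$ is zero.

Reversing every agent's choice earns $L+(1-\delta)|\mathcal P|+o(1)$. Therefore, the limit superior in the theorem is at most

$$
\frac{(1+\delta)L+o(1)}{L+(1-\delta)|\mathcal P|+o(1)} .
$$

Letting $s\to\infty$ and then $\delta\to0$ gives $1/(1+|\mathcal P|/L)$. It remains to make $|\mathcal P|/L$ approach $c$.

*Step 3: The main target.* For noise-free motion, take $L=n$, the complete graph, and the constant state $(\xi_1,\dots,\xi_n)$. Then $|\mathcal P|/L=(n+1)/2$. These differences form a degree-two configuration of the type in [12].

For Markov motion, let $\zeta_1,\dots,\zeta_L$ be independent standard Gaussians, with $\zeta_k=0$ for $k\le0$, and let $\xi_b=\zeta_1+\dots+\zeta_b$. At stage $b\in[L]$, the state is $(\zeta_b,\dots,\zeta_{b-n+1})$. This is a Gauss–Markov process. Join $a$ and $b$ whenever $0<b-a\le n$, so that $\xi_b-\xi_a$ is a linear function of the state at stage $b$. For $L\ge n$, we have $|\mathcal P|=nL-n(n-1)/2$, and so $|\mathcal P|/L\to n$.

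In both cases, give the edges distinct instants in $[0,\rho]$, ordered by their larger endpoint. At each instant, make an invertible change of state coordinates so that the edge's difference is the first coordinate. This preserves the motion model.

*Step 4: Position–velocity targets.* For $n=2$, no change of coordinates is needed. Fix knots $0=\theta_1<\dots<\theta_L=\rho$. Let $q(0)$ be a standard Gaussian, and let $q$ move with an independent standard Gaussian velocity between consecutive knots. Set $\xi_k=(-1)^kq(\theta_k)$.

The position at $\theta_k$ is $\pm(\xi_k-\xi_0)$, and the position midway between $\theta_k$ and $\theta_{k+1}$ is $\pm(\xi_{k+1}-\xi_k)/2$. These readings give $|\mathcal P|=2L-1$ edges. For $L=2$, the motion is noise-free and $|\mathcal P|/L=3/2$. For general $L$, the motion is Markov and $|\mathcal P|/L\to2$. ∎

*The instance in Remark 3.* Let the main target have a constant state of $n$ independent standard Gaussians $\xi_1,\dots,\xi_n$. Use the complete bipartite graph on these $n$ vertices, with equal parts. Keep only the edge agents, whose shared actions now read $\xi_b-\xi_a$ directly. Link two agents when their edges share an endpoint.

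Each agent's measurement is independent of those of its non-neighbors, so $\mathsf{coin}$ is always zero. The edges of its neighbors form two vertex-disjoint stars, which do not connect its endpoints. As in Step 2, shared actions dominate, and the team earns $n-1+o(1)$. Private actions would earn $(1-\delta)n^2/4+o(1)$. For small $\delta$ and large $s$, the ratio is below $4/n$.

## Appendix V: Proof of Theorem 4

Let $h(\tau)=(1,\tau)^\top$. Given measurements of precisions $\lambda_j$ at instants $\tau_j$, the posterior information matrix and the posterior covariance of the positions are

$$
J=\Sigma^{-1}+\sum_j\lambda_jh(\tau_j)h(\tau_j)^\top,\qquad K(\tau,\tau')=h(\tau)^\top J^{-1}h(\tau').
$$

The adjugate is linear on $2\times2$ matrices, so

$$
\det J\cdot K(0,\rho)=\frac{\mathrm{Cov}(q(0),q(\rho))}{\det\Sigma}-\sum_j\lambda_j\tau_j(\rho-\tau_j). \tag{18}
$$

*Sufficiency.* The sum in (18) is at most $\Lambda\rho^2/4$. Thus (7) gives $K(0,\rho)\ge0$ whenever the total precision is at most $\Lambda$. Every $h(\tau)$ with $\tau\in[0,\rho]$ is a convex combination of $h(0)$ and $h(\rho)$, so $K\ge0$ on $[0,\rho]^2$. Lemma 4 now gives (2) and (4). Hence (14)–(16) hold with $F$ in place of $\widehat F$ and with $c=1$, and so does (17).

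*Necessity.* Suppose (7) fails, which requires $\rho>0$. By (18), one measurement at $\rho/2$ with precision slightly below $\Lambda$ makes $K(0,\rho)<0$. Choose $\tau^\star\in(0,\rho)$ so that $h(\tau^\star)$ is a positive multiple of

$$
\frac{h(0)}{\sqrt{K(0,0)}}+\frac{h(\rho)}{\sqrt{K(\rho,\rho)}} .
$$

Since $J^{-1}\succ0$, the posterior correlation of $q(0)$ and $q(\rho)$ exceeds $-1$. Hence $K(0,\tau^\star)>0$ and $K(\tau^\star,\rho)>0$.

Add three measurements of small precision $\delta$ at $0$, $\tau^\star$, and $\rho$, keeping the total precision below $\Lambda$. Use them as $\{e\}$, $A$, and $B$ in (2), and let $C$ consist of the measurement at $\rho/2$. By (13), the left side of (2) minus its right side equals

$$
\delta^3K(0,\tau^\star)K(\tau^\star,\rho)K(\rho,0)+O(\delta^4),
$$

which is negative for small $\delta$. ∎
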